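# Task Shift in Polynomial Models: A Square-Root Law for Regression Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task shift uses a model trained for classification to solve the regression problem behind its labels. For linear signals and Gaussian covariates, the labels hide only a scale factor. We study polynomial signals of degree $k$ in $d$ variables, where regression alone takes order $d^k$ examples and very different signals can share the same labels. In the few-shot case, we prove that postprocessing the minimum-norm classifier with $O(d^{\lfloor k/2\rfloor})$ regression examples recovers every such signal to any fixed accuracy. The algorithm runs in polynomial time and assumes neither sparsity nor low rank. More precisely, if expressing the labels requires degree $j$, the optimal number of regression examples is $\Theta(d^{\lfloor (k-j)/2\rfloor})$. In the zero-shot case, we characterize when binary labels determine the signal up to scale, and show that exactly $2\lceil k/2\rceil+1$ ordered classes are needed to determine it completely.

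## 1 Introduction

Class labels are often plentiful when real-valued measurements are scarce. LaBonte, Lai and Muthukumar (2025) named the resulting problem *task shift* and studied it for overparameterized linear models. They showed that the minimum-norm interpolator (MNI) of binary labels is generally a poor regressor. For sparse signals, however, it reveals the support, after which a few regression examples suffice. They asked about removing sparsity and about zero-shot shift from multiclass labels, and suggested an extension to kernel models.

Nonlinearity changes the problem. The sign of a linear function of Gaussian covariates determines its direction. By contrast, all the signals $x_1q(x)^2$ have the same labels, whatever the nonzero polynomial $q$, and no classifier can tell them apart. Polynomials are the basic nonlinear case, since rotation-invariant kernels in high dimension learn a low-degree polynomial part of their target (Ghorbani et al., 2021). We therefore ask:

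*How much of a polynomial can be hidden from its sign, and how many regression examples does it take to recover the hidden part?*

**Our contributions.** We consider an arbitrary polynomial $f$ of degree at most $k$ in $d$ Gaussian variables, with $k$ and the target accuracy fixed. Given a sufficiently large multiple of $d^k$ classification examples, the optimal number of regression examples has the following order.

| Classification labels | Regression examples |
|---|---|
| none | $d^k$ |
| binary, no assumption on $f$ | $d^{\lfloor k/2\rfloor}$ |
| binary, far from every classifier of degree below $j$ | $d^{\lfloor (k-j)/2\rfloor}$ |
| $3$ to $2\lceil k/2\rceil$ balanced ordered classes | $1$ |
| more than $2\lceil k/2\rceil$ balanced ordered classes | $0$ |

- A polynomial-time postprocessing of the classification MNI attains the few-shot bounds with no logarithmic factors (Theorem 8). They are optimal even with unlimited classification data and noiseless regression data (Theorem 9).
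- Binary labels determine the direction of $f$, with dimension-free stability, unless they are close to the labels of a polynomial of degree at most $k-2$ (Theorem 5). Theorem 6 gives the exact number of ordered classes needed for zero-shot shift.
- With $\alpha d^k$ binary labels and $m$ regression examples, where $d^{\lfloor k/2\rfloor}\ll m\ll d^k$, the minimax risk is $\Theta(1/\log\alpha)$ (Theorem 12). The proof also shows that nonnegative polynomials have metric entropy $\Theta(d^{\lfloor k/2\rfloor})$, although they span a space of dimension $\Theta(d^k)$ (Corollary 11).

The main idea is as follows. In high dimension, $f$ behaves like a polynomial in independent Gaussian variables, each of which is itself a polynomial in $x$. If $f$ depends on one of these variables and its sign does not, the highest power of that variable must be even. The variable thus uses at least twice its own degree, so hidden variables have degree at most $k/2$. We find them from second moments of features of that degree.

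### 1.1 Related work

For $k=1$, the relation between sign labels and linear regression goes back to Brillinger (1982); see Plan and Vershynin (2016) for high dimensions. For quadratic forms, positivity is known to act as a low-rank constraint (Demanet and Hand, 2014; Slawski, Li and Hein, 2015). This is the simplest instance of our square-root law. For general $k$, Chow (1961) and Diakonikolas and Kane (2019) show that low-degree moments determine a polynomial *classifier*. We ask what the classifier determines about the *polynomial*, for which we know of no earlier sample complexity bounds. Appendix A credits the techniques we use.

## 2 Preliminaries

**Notation.** Let $x\sim\mathcal N(0,I_d)$. Any known nondegenerate Gaussian reduces to this by an affine map. We write $\|\cdot\|$ for the $L^2$ norm of a function and $|\cdot|$ for the Euclidean norm. Let $\mathcal P_k$ be the polynomials of degree at most $k$, with $\mathcal P_k=\{0\}$ for $k<0$. Let $\psi_k(x)$ be the vector of orthonormal Hermite polynomials in $\mathcal P_k$. Let $\mathcal H_i$ be the span of those of degree exactly $i$, and $\Pi_i$ the orthogonal projection onto it. Positive constants $c_k,C_k$ depend only on $k\ge1$ and may change between lines.

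A *signal* is a polynomial $f\in\mathcal P_k$ with $0<\|f\|\le1$. We observe $n$ classification examples $(x,\operatorname{sign}f(x))$ and $m$ regression examples $(x,y)$, all independent. Here $y=f(x)+\sigma\xi$, with independent $\xi\sim\mathcal N(0,1)$ and $\sigma\in[0,1]$. The risk of $\hat f$ is $\|\hat f-f\|^2$.

### 2.1 Minimum-norm interpolation and Chow polynomials

**Definition 1 (Chow polynomial).** The *Chow polynomial* $\chi_f$ is the orthogonal projection of $\operatorname{sign}f$ onto $\mathcal P_k$.

Our few-shot algorithm needs only an estimate of $\chi_f$, and the MNI supplies one. Give each example the spiked feature vector $(\psi_k(x),\zeta)$, where $\zeta\sim\mathcal N(0,\frac{\lambda}{d'}I_{d'})$ is an independent tail and $\lambda>0$. Interpolate the binary labels with the coefficient vector of least Euclidean norm, and let $\hat\chi\in\mathcal P_k$ be its polynomial part.

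**Lemma 2.** *For every $k$ and $\delta>0$ there is $C$ such that, if $n\ge Cd^k$, $\lambda\le n/C$ and $d'\ge Cn$, then $\|\hat\chi-\chi_f\|\le\delta$ with probability at least $1-\delta$.*

Lemma 2 is proved in Appendix F.

### 2.2 Sign degree and ordered labels

**Definition 3 (Sign degree).** For $0\le j\le k$ and $\eta>0$, let $\mathcal F_{k,j}(\eta)$ be the set of signals $f$ such that $\mathbb P(fh<0)\ge\eta$ for every nonzero $h\in\mathcal P_{j-1}$.

Thus $\mathcal F_{k,0}(\eta)$ contains every signal, and $\mathcal F_{k,1}(\eta)$ asks only that both classes have probability at least $\eta$. Every signal with the sign of $x_1\cdots x_j$ lies in $\mathcal F_{k,j}(2^{-j})$. Indeed, any $h\in\mathcal P_{j-1}$ has zero alternating sum over the $2^j$ sign changes of $x_1,\dots,x_j$.

**Definition 4 (Ordered labels).** Given known thresholds $\tau_1<\dots<\tau_L$, the *ordered label* of $x$ records which of the $L+1$ intervals contains $f(x)$. The labels are *$\eta$-balanced* if every class has probability at least $\eta$.

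## 3 Zero-shot task shift

In this section no regression data is available. The estimator is any $g\in\mathcal P_k$ that classifies the training set correctly, which can be found by linear programming. By the VC bound in Appendix F, its classification error is at most $\delta$ with probability $0.99$ once $n\ge C(k,L,\delta)d^k$. It remains to decide when small classification error forces small regression error.

### 3.1 The case of binary labels

**Theorem 5.** *For every $k$ and $\eta,\varepsilon>0$ there is $\delta>0$ such that the following holds in every dimension. If $f\in\mathcal F_{k,k-1}(\eta)$ and a nonzero $g\in\mathcal P_k$ satisfies $\mathbb P(fg<0)\le\delta$, then*
$$\left\|\frac{f}{\|f\|}-\frac{g}{\|g\|}\right\|\le\varepsilon .$$
*Conversely, if $f$ has the sign of a polynomial in $\mathcal P_{k-2}$, then this distance is at least $c_k$ for some $g\in\mathcal P_k$ with the sign of $f$.*

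Theorem 5 is proved in Appendix C.1. For example, every quadratic signal with balanced classes can be recovered up to scale from its labels alone.

### 3.2 The case of ordered labels

**Theorem 6.** *Let $L\ge2\lceil k/2\rceil$. For every $\eta,\varepsilon>0$ there is $\delta>0$ such that the following holds in every dimension. If $f$ has $\eta$-balanced ordered labels and $g\in\mathcal P_k$ gives a different label with probability at most $\delta$, then $\|g-f\|\le\varepsilon$.*

*Conversely, for any $L<2\lceil k/2\rceil$ thresholds, there are two distinct signals that depend only on $x_1$ and have identical labels, with every class of positive probability.*

Theorem 6 is proved in Appendix C.2. Its first part recovers the scale too, and makes no assumption on the sign degree.

## 4 Few-shot task shift

We now recover the part of $f$ that the labels hide. The procedure has two steps. It first builds a space of bounded dimension that nearly contains $f$, and then regresses on that space.

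### 4.1 Feature recovery via splitting and probing

For $u\in\mathcal H_\ell$ and $0<i<\ell$, define
$$S_{u,i}:\mathcal H_{\ell-i}\to\mathcal H_i,\qquad b\mapsto\Pi_i(ub).$$
Up to scaling, this is a flattening of the coefficient tensor of $u$. In particular,
$$\|S_{u,i}\|_{\rm HS}^2=\tbinom{\ell}{i}\|u\|^2. \tag{1}$$

**Algorithm 1 (Feature recovery).** The input is $\hat\chi$, integers $s\le k/2$ and $T$, and $T$ independent batches of regression data. The algorithm maintains a list of polynomials. Each entry lies in a specified $\mathcal H_i$, and $i$ is its *order*.

Start with $\Pi_1\hat\chi,\dots,\Pi_k\hat\chi$. For $t=1,\dots,T$:

1. *Split.* For each entry $u$ present at the start of the round, of order $\ell$, and each $0<i<\ell$, append the top $t$ unit left singular vectors of $S_{u,i}$. Pad with zeros if there are fewer than $t$.
2. *Probe* (skipped if $s=0$). Let $u_1,\dots,u_A$ be the list after step 1. Let $\omega$ range over $\{a/b:a,b\in\mathbb Z,\ |a|\le t,\ 1\le b\le t\}^{A+1}$, and let $w$ range over the cosine and sine of $\omega_0y+\sum_{a=1}^A\omega_au_a(x)$. For each such $w$:
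   - Compute the average $\hat M_w$ of $w\,\psi_s\psi_s^\top$ on batch $t$.
   - Among $p\in\mathcal P_{2s}$ with $\|p\|\le1$, minimize $\|\hat M_w-\mathbb E[p\,\psi_s\psi_s^\top]\|_{\rm op}$ to within $1/t$.
   - Append $\Pi_1p,\dots,\Pi_{2s}p$.

Return the span $V$ of all products of entries of total order at most $k$, including the constant $1$.

For ordered labels, we start the list from estimates of both $\chi_{f-\tau_1}$ and $\chi_{f-\tau_2}$.

The length of the list is bounded in terms of $k$ and $T$. Each operation is a singular value decomposition or a semidefinite program of size $d^{O(k)}$. Call a run *accurate* if each input is within $1/T$ of its Chow polynomial, and each $\hat M_w$ in round $t$ is within $1/t$ of $\mathbb E[w\,\psi_s\psi_s^\top]$ in operator norm.

**Theorem 7.** *Fix $k$ and $\eta,\varepsilon>0$, and consider either of two settings:*

- *(a) the labels are binary, $f\in\mathcal F_{k,j}(\eta)$, and $s=\lfloor(k-j)/2\rfloor$;*
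- *(b) the labels are ordered and $\eta$-balanced, $L\ge2$, and $s=0$.*

*There is $T_0=T_0(k,\eta,\varepsilon)$ such that every accurate run with $T\ge T_0$ satisfies $\operatorname{dist}(f,V)\le\varepsilon$.*

Theorem 7 is proved in Appendix D.

### 4.2 Regression on recovered features

**Algorithm 2 (Regression on $V$).** Compute an orthonormal basis $e_1,\dots,e_r$ of $V$. On a fresh batch, let $\hat a_i$ be the average of $y\,e_i(x)$. Return $\hat f=\sum_i\hat a_ie_i$.

**Theorem 8 (Square-root law).** *In either setting of Theorem 7, there are $T$ and $C$, depending only on $k,\eta,\varepsilon$, with the following property. Suppose that $\lambda\le n/C$, $d'\ge Cn$, and*
$$n\ge Cd^k,\qquad m\ge Cd^{s}.$$
*Then Algorithms 1 and 2, applied to the classification MNI, achieve $\|\hat f-f\|\le\varepsilon$ with probability at least $1-\varepsilon$. In particular, $Cd^{\lfloor k/2\rfloor}$ regression examples suffice for every signal.*

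Theorem 8 is also proved in Appendix D. The MNI may be replaced by any estimate within $1/T$ of the Chow polynomial.

### 4.3 Optimality

The exponent $s$ is necessary for each individual labeling of degree $j$.

**Theorem 9.** *Let $h\in\mathcal P_j$ be nonzero, let $s=\lfloor(k-j)/2\rfloor$, and let $m\le\frac12\binom{d+s}{s}$. Every estimator has $\|\hat f-f\|\ge c_k$ with probability at least $1/3$ on some signal $f$ with the sign of $h$. This holds even if $h$ is known, $n=\infty$ and $\sigma=0$.*

To quantify the role of $n$, we bound the size of the set of signals that nearly agree with a given classifier.

**Theorem 10.** *For every $\delta\in(0,1/2]$ there is $C=C(k,\delta)$ such that, for every $d$ and every nonzero $g\in\mathcal P_k$, the set*
$$\mathcal V(g,\delta)=\{f\in\mathcal P_k:\|f\|\le1,\ \mathbb P(fg<0)\le\delta\}$$
*is covered by $\exp(Cd^{\lfloor k/2\rfloor})$ balls of radius $C_k/\sqrt{\log(1/\delta)}$.*

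**Corollary 11.** *For fixed $0<\varepsilon\le c_k$, the logarithm of the $\varepsilon$-covering number of $\{f\in\mathcal P_k:f\ge0,\ \|f\|\le1\}$ is $\Theta(d^{\lfloor k/2\rfloor})$.*

Let $\varepsilon^\star$ be the infimum of the errors $\|\hat f-f\|$ that some estimator guarantees with probability $0.9$ for every signal, from $n$ binary labels and $m$ regression examples.

**Theorem 12.** *If $d\ge C_k$ and $n,m\le c_kd^k$, then $\varepsilon^\star\ge c_k$. Moreover, for every $\alpha\ge2$ there is $C=C(k,\alpha)$ such that, if $d\ge C$, $n=\lceil\alpha d^k\rceil$ and $Cd^{\lfloor k/2\rfloor}\le m\le c_kd^k$, then*
$$\frac{c_k}{\log\alpha}\le(\varepsilon^\star)^2\le\frac{C_k}{\log\alpha}.$$

These results are proved in Appendix E.

## 5 Discussion

Classification data at least halves the exponent in the number of regression examples needed for a polynomial signal, and more complicated decision boundaries help more. The ordering of classes matters. If the label is the largest of several polynomial logits, then multiplying linear logits by a common square leaves it unchanged. The proof of Theorem 9 then gives a lower bound of order $d^{\lfloor(k-1)/2\rfloor}$ for any number of classes.

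Our results have three limitations. First, the constants $\delta$, $T$ and $C$ in Theorems 5–8, 10 and 12 come from compactness, so they are dimension-free but not explicit. Second, the estimator attaining the sharp dependence on $\alpha$ in Theorem 12 searches a net. We prove the efficient algorithm optimal only in its dependence on $d$. Third, the proofs use Gaussian covariates throughout.

# Appendix

The standard facts (F1)–(F5) used below are stated in Appendix F.

## A Expanded related work

**Structure of Gaussian polynomials.** Kane (2017) and De and Servedio (2014) decompose a polynomial into boundedly many well-behaved pieces. Herry, Malicet and Poly (2024) show that limits in law of Gaussian polynomials are again Gaussian polynomials. Lemma 13 is a version of these results that keeps track of degrees. Its ultraproduct formulation follows the algebraic analogue of Erman, Sam and Snowden (2019). What is new here is the constraint that a sign pattern places on the pieces.

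**Feature recovery.** Label-weighted second moments of polynomial features are used by Tabanelli et al. (2026). Diakonikolas et al. (2026) recover quadratic features in order to learn intersections of quadratic threshold functions. The idea that conditioning on a large polynomial value exposes a relevant direction is due to Chen and Meka (2020). Lemma 16 adapts it to countably many variables. These works assume a hidden low-dimensional structure, whereas we derive one from the labels.

**Nonnegative polynomials.** Blekherman (2006) proved that, in even degree at least four, nonnegative forms occupy a much larger volume than sums of squares. Corollary 11 gives a contrasting statement at fixed $L^2$ resolution: nonnegative polynomials have the same order of entropy as single squares.

## B Key lemmas: independent variables in the high-dimensional limit

Fix dimensions $d_1,d_2,\dots$ and a nonprincipal ultrafilter on $\mathbb N$. All limits in $\nu$ are taken along this ultrafilter.

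Consider all sequences $(p_\nu)$ of polynomials on $\mathbb R^{d_\nu}$ with bounded degrees and norms. The joint laws of any finitely many such sequences are tight, so they converge. The limiting laws are consistent. By Kolmogorov's extension theorem, one probability space carries a random variable $P=\lim p_\nu$ for every such sequence, with these joint laws.

Limits respect sums and products. By (F1),
$$\mathbb E\,\varphi(P^1,\dots,P^r)=\lim\mathbb E\,\varphi(p^1_\nu,\dots,p^r_\nu) \tag{2}$$
whenever $\varphi$ has polynomial growth and is almost everywhere continuous for the limiting law.

Let $\mathbf P_k$ and $\mathbf H_i$ be the spaces of limits of sequences in $\mathcal P_k$ and $\mathcal H_i$. They are isometric to ultraproducts of Hilbert spaces, so they are closed in $L^2$. We have $\mathbf P_k=\bigoplus_{i\le k}\mathbf H_i$, and the projections $\Pi_i$ commute with limits. Facts (F1) and (F2) pass to the limit. In particular, a nonzero element of $\mathbf P_k$ is almost surely nonzero. Hence (2) gives:
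$$\text{if }f_\nu\in\mathcal F_{k,j}(\eta)\text{ and }F=\lim f_\nu\neq0,\text{ then no element of }\mathbf P_{j-1}\text{ has the sign of }F. \tag{3}$$

For $\ell\ge1$, define the closed subspace
$$\mathbf R_\ell=\{z\in\mathbf H_\ell:\mathbb E[zab]=0\text{ for all }0<i<\ell,\ a\in\mathbf H_i,\ b\in\mathbf H_{\ell-i}\}.$$
Choose any orthonormal basis of each $\mathbf R_\ell$, and call its elements *variables of weight $\ell$*. A Hermite monomial is a finite product $\mathrm{He}_\beta=\prod_z\mathrm{He}_{\beta_z}(z)$ of monic Hermite polynomials. Its weight is $\sum_z\beta_z\operatorname{wt}(z)$.

**Lemma 13.** *The variables are independent standard Gaussians. The Hermite monomials of weight $\ell$ form an orthogonal basis of $\mathbf H_\ell$.*

*Proof.* Let $z=\lim z_\nu\in\mathbf R_\ell$, with $z_\nu\in\mathcal H_\ell$. In the definition of $\mathbf R_\ell$, take $a$ and $b$ to be the limits of top singular vectors of $S_{z_\nu,i}$. This gives $\lim\|S_{z_\nu,i}\|_{\rm op}=0$. For finitely many variables, choose a subsequence along which these norms, the covariances and the joint law converge to their limits. Then (F3) shows that the variables are jointly Gaussian. Being orthonormal, they are independent.

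Next we show by induction that $\mathbf P_\ell$ is the closure of the polynomials in the variables of weighted degree at most $\ell$. It contains that closure. In the other direction, the orthogonal complement of $\mathbf R_\ell$ in $\mathbf H_\ell$ is the closed span of the elements $\Pi_\ell(ab)$ with $a\in\mathbf H_i$, $b\in\mathbf H_{\ell-i}$ and $0<i<\ell$. We have $\Pi_\ell(ab)-ab\in\mathbf P_{\ell-1}$. The induction hypothesis applies to this difference and to $a$ and $b$. Multiplication is continuous by (F1), which completes the induction.

The monomials of weight at most $\ell$ are therefore an orthogonal basis of $\mathbf P_\ell$, and the second claim follows. ∎

We say that $F\in\mathbf P_k$ *depends on* $z$ if $z$ occurs in its Hermite expansion. Each $F$ depends on countably many variables. Conditioning on a set $U$ of variables deletes the monomials that contain other variables, so it maps $\mathbf P_k$ into itself. Measurability is understood up to null sets.

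**Lemma 14.** *Let $U$ be a countable set of variables, and suppose $F\in\mathbf P_k$ depends on a variable $z\notin U$.*

- *(a) If $\operatorname{sign}F$ is $U$-measurable, then some nonzero element of $\mathbf P_{k-2\operatorname{wt}(z)}$ has the sign of $F$.*
- *(b) $F$ is unbounded on every $U$-measurable event of positive probability.*

*Proof.* Write $F=\sum_{a=0}^r\mathrm{He}_a(z)F_a$, where no $F_a$ depends on $z$, $r\ge1$, and $0\ne F_r\in\mathbf P_{k-r\operatorname{wt}(z)}$. Almost surely $F_r\neq0$. So, for almost all values of the other variables, $F$ is a polynomial in $z$ of degree exactly $r$. This proves (b).

In case (a), that polynomial has constant sign almost everywhere. Hence $r$ is even, so $r\geq 2$, and the sign is that of the leading coefficient $F_r$. ∎

## C Zero-shot task shift

### C.1 Binary labels

**Lemma 15.** *Give the coordinates of $\mathbb R^N$ positive integer weights. Let $P,Q$ be linearly independent polynomials of weighted degree at most $k$, with $PQ\ge0$. Then some nonzero polynomial $H$ of weighted degree at most $k-2$ satisfies $HP\ge0$.*

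*Proof.* Write $P=HA$ and $Q=HB$ with $A,B$ coprime. Then $AB\ge0$ by continuity.

Suppose $A$ takes both signs. The common zeros of $A$ and $B$ form a set of dimension at most $N-2$, which is empty if $N=1$. So some line joining $\{A>0\}$ to $\{A<0\}$ avoids them. At a point of this line where $A$ changes sign, $B$ is nonzero, so $AB$ changes sign. This is a contradiction. The same argument applies to $B$.

At least one of $A,B$ is nonconstant. As it does not change sign, it has degree at least two. Weighted degree is additive under multiplication, so $H$ or $-H$ is the required polynomial. ∎

*Proof (Theorem 5).* Suppose the first claim fails for $\delta=1/\nu$, for every $\nu$. Normalize the counterexamples and take limits. We obtain $F\ne G$ in $\mathbf P_k$, both of norm one, with $FG\ge0$. We will construct $H\in\mathbf P_{k-2}$ with the sign of $F$, contradicting (3).

List the variables of $F$ and $G$ as $z_1,z_2,\dots$, and let $\mathcal T_N=\sigma(z_i:i>N)$. The list may be finite, in which case $\mathcal T_N$ is eventually trivial. Given $\mathcal T_N$, both $F$ and $G$ are polynomials in $z_1,\dots,z_N$ of weighted degree at most $k$, with nonnegative product. Let $E_N\in\mathcal T_N$ be the event that these polynomials are linearly independent. These events increase with $N$.

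If every $E_N$ were null, then $G/F$ would be tail-measurable. It would then be constant, forcing $G=F$. So $\mathbb P(E_N)\ge\kappa>0$ for large $N$.

On $E_N$, project $F$ onto the closed convex cone
$$\{H(z_1,\dots,z_N):\ H\text{ has weighted degree at most }k-2,\ HF\ge0\},$$
using the conditional $L^2$ norm. By Lemma 15 the cone contains an element positively correlated with $F$, so the projection is nonzero. Let $H_N$ be this projection scaled to conditional norm one, and set $H_N=0$ off $E_N$. The projection is a semialgebraic function of the coefficients of $F$, so $H_N$ is measurable. By (F1),
$$\|H_N\|\le1,\qquad H_N\operatorname{sign}F\ge0,\qquad\mathbb E[H_N\operatorname{sign}F]\ge3^{-k}\kappa .$$

A weak subsequential limit $H$ has the same three properties, so $H\neq0$. Any monomial in the $z_i$ of weight above $k-2$ is orthogonal to $H_N$ for large $N$, as we see by conditioning on $\mathcal T_N$. Hence $H\in\mathbf P_{k-2}$. It is almost surely nonzero, so it has the sign of $F$.

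For the converse, let $h\in\mathcal P_{k-2}$ have the sign of $f$. Then $hx_1^2$ has this sign too. By (F2), $\|h(x_1^2-a)\|\ge c_k\|hx_1^2\|$ for every real $a$. The normalizations of $h$ and $hx_1^2$ are therefore at least $c_k$ apart, and one of them is at least $c_k/2$ from $f/\|f\|$. ∎

### C.2 Ordered labels

*Proof (Theorem 6).* We first prove an exact statement. Let $P,Q$ be polynomials of degree at most $k$ on $\mathbb R^N$ with $(P-\tau_i)(Q-\tau_i)\ge0$ for all $i$. If $P$ takes a value below $\tau_1$ and a value above $\tau_L$, then $P=Q$.

To see this, restrict to any line joining $\{P<\tau_1\}$ to $\{P>\tau_L\}$. On this line $Q$ is nonconstant, since $L\ge2$. So $P-\tau_i$ and $Q-\tau_i$ change sign at the same points, and do so at least once. These points are roots of $P-Q$, and different $i$ give different points.

Suppose $P\ne Q$ on the line. Then $L\le\deg(P-Q)\le k$, so $k$ is even and $L=\deg(P-Q)=k$. One of $P,Q$ then has even degree $k$, and crosses each threshold an even number of times. This gives $2k$ roots of $P-Q$, a contradiction. Hence $P=Q$ on the open set $\{P<\tau_1\}$, and so everywhere.

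Now suppose the theorem fails for $\delta=1/\nu$, for every $\nu$. Apply a common increasing affine map to $f_\nu$, $g_\nu$ and the thresholds, so that $f_\nu$ has mean zero and variance one. This does not decrease $\|g_\nu-f_\nu\|$. The thresholds are bounded, by balance and Chebyshev's inequality. For large $\nu$, $g_\nu$ lies between the first two thresholds with probability at least $\eta/2$, so $\|g_\nu\|$ is bounded by (F2).

Take limits $F\neq G$ and $\tau_1,\dots,\tau_L$. As $F$ is nonconstant, it has no atoms. Every class therefore keeps probability at least $\eta$, and the thresholds remain distinct. Also $(F-\tau_i)(G-\tau_i)\ge0$ almost surely.

Define $\mathcal T_N$ as in Appendix C.1. By backward martingale convergence and the zero–one law, $\mathbb P(F<\tau_1\mid\mathcal T_N)$ and $\mathbb P(F>\tau_L\mid\mathcal T_N)$ converge to positive constants. For large $N$, the exact statement thus applies conditionally on $\mathcal T_N$ with positive probability. So $\mathbb P(F=G)>0$. By (F2) we get $F=G$, a contradiction.

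For the converse, extend the thresholds to $k'=2\lceil k/2\rceil-1\le k$ distinct points, and let $Q(t)=t+\rho\prod_{i\le k'}(t-\tau_i)$. Since $k'$ is odd, $Q$ is increasing for small $\rho>0$. It fixes every threshold. For small $\rho$, the signals $x_1/2$ and $Q(x_1/2)$ are as required. ∎

## D Feature recovery

**Lemma 16.** *Let $F$ be a nonconstant $L^2$ limit of polynomials of bounded degree in independent standard Gaussians $z_1,z_2,\dots$. Then, for some $N$,*
$$\sum_{i\le N}\mathbb E\big[z_i^2\,\big|\,|F|\ge t\big]\to\infty\qquad\text{as }t\to\infty .$$

*Proof.* Let $r\ge1$ be the ordinary degree of $F$, and let $F_N=\mathbb E[F\mid z_1,\dots,z_N]$. Choose $N_0$ so that $F_{N_0}$ has degree $r$.

For large $t$, we have $|F_{N_0}|\ge2t$ on some unit ball at distance $O(t^{1/r})$ from the origin. By (F1), given $z_1,\dots,z_{N_0}$, we have $|F|\ge|F_{N_0}|/2$ with probability at least $c_r$. So there is $a>0$ with
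$$\mathbb P(|F|\ge t)\ge\exp(-at^{2/r})\quad\text{for large }t .$$

Choose $N$ with $\|F-F_N\|$ so small that (F1) gives $\mathbb P(|F-F_N|\ge t/2)\le\exp(-2at^{2/r})$ for large $t$. Given $|F|\ge t$, we then have $|F_N|\ge t/2$ with probability tending to one. This forces $\sum_{i\le N}z_i^2\ge ct^{2/r}$ for a constant $c>0$. ∎

*Proof (Theorem 7).* Suppose there are accurate runs with $T_\nu\to\infty$ and $\operatorname{dist}(f_\nu,V_\nu)>\varepsilon$. The order of the $a$-th entry and the round in which it is appended do not depend on $\nu$. All entries have norm at most $2$. We may therefore take limits, obtaining $F$, $\sigma$ and an infinite list $u_1,u_2,\dots$. (If $k=1$ the list is finite, which changes nothing.)

Let $\mathbf V_\ell$ be the closed span of the products of limiting entries of total order at most $\ell$. Every finite combination of such products in $\mathbf V_k$ is a limit of elements of $V_\nu$. So $\operatorname{dist}(F,\mathbf V_k)\ge\varepsilon$, and in particular $F$ is nonconstant. We show that $F\in\mathbf V_k$.

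Let $\mathbf D_\ell$ be the closed span of the entries of order $\ell$. Let $\mathbf U_\ell$ be the closure of its projection onto $\mathbf R_\ell$. Choose the basis of $\mathbf R_\ell$ to extend a basis of $\mathbf U_\ell$, and let $U$ be the countable set of variables lying in the spaces $\mathbf U_\ell$. A variable of weight $\ell$ outside $U$ is then orthogonal to $\mathbf D_\ell$.

**Step 1: every entry is $U$-measurable.** Let $u$ be an entry of order $\ell$, and let $b\in\mathbf H_{\ell-i}$ with $0<i<\ell$. By (1), the $(t+1)$-st singular value of $S_{u_\nu,i}$ is at most $C_k/\sqrt t$. So, for every large $t$, $\Pi_i(ub)$ is within $C_k\|b\|/\sqrt t$ of the span of the entries of order $i$ appended in round $t$. Hence
$$\Pi_i(ub)\in\mathbf D_i. \tag{4}$$

Suppose $\mathbb E[u\,\mathrm{He}_\beta]\neq0$ for a monomial of weight $\ell$ containing a variable $z\notin U$ of weight $i$. If $i=\ell$, then $\mathrm{He}_\beta=z$, contradicting $z\perp\mathbf D_\ell$. If $i<\ell$, let $b$ be the monomial obtained by lowering $\beta_z$ by one. Then $zb-\mathrm{He}_\beta\in\mathbf P_{\ell-1}$, so
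$$\mathbb E[z\,\Pi_i(ub)]=\mathbb E[uzb]=\mathbb E[u\,\mathrm{He}_\beta]\ne0 .$$
This contradicts (4), since $z\perp\mathbf D_i$.

**Step 2: every $U$-measurable element of $\mathbf P_k$ lies in $\mathbf V_k$.** By (F1), $\mathbf V_a\mathbf V_b\subseteq\mathbf V_{a+b}$. By Lemma 13, it therefore suffices to show $\mathbf U_\ell\subseteq\mathbf V_\ell$, which we do by induction.

By Step 1, an entry of order $\ell$ differs from its projection onto $\mathbf R_\ell$ by a series of monomials of weight $\ell$ in variables of $U$ of smaller weight. This series lies in $\mathbf V_\ell$ by induction. The entry lies in $\mathbf V_\ell$ too, and hence so does its projection.

In particular, the entries generate the same $\sigma$-algebra as $U$. It remains to prove that $F$ is $U$-measurable.

**Step 3: the labels are $U$-measurable.** Consider setting (a). The limit $\chi=\lim\chi_{f_\nu}=\lim\hat\chi_\nu$ is a constant plus a sum of entries, so it is $U$-measurable. By (2), $\mathbb E[P\chi]=\mathbb E[P\operatorname{sign}F]$ for all $P\in\mathbf P_k$.

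Put $\phi=\mathbb E[\operatorname{sign}F\mid U]$ and $F_U=\mathbb E[F\mid U]\in\mathbf P_k$. Then
$$\mathbb E[F\phi]=\mathbb E[F_U\operatorname{sign}F]=\mathbb E[F_U\chi]=\mathbb E[F\chi]=\mathbb E|F| .$$
Since $|\phi|\le1$ and $F\ne0$ almost surely, $\phi=\operatorname{sign}F$. (This is Chow's argument.) By Lemma 14(a) and (3), every variable $z\notin U$ on which $F$ depends has $k-2\operatorname{wt}(z)\ge j$. That is,
$$\operatorname{wt}(z)\le s. \tag{5}$$
If $s=0$, there are no such variables and we are done.

In setting (b), the thresholds are bounded by $\eta^{-1/2}$ in absolute value, so they have limits. Apply the same argument to $F-\tau_1$ and $F-\tau_2$. It shows that $\{\tau_1<F<\tau_2\}$ is $U$-measurable. This event has probability at least $\eta$, because $F$ has no atoms. By Lemma 14(b), $F$ is $U$-measurable and we are done.

From now on assume setting (a) with $s\ge1$.

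**Step 4: the probes fix the conditional second moments.** Let $z\notin U$ have weight at most $s$, and fix a finitely supported rational vector $\omega$. Averaging over the label noise, the corresponding cosine probe has limit
$$W=e^{-\sigma^2\omega_0^2/2}\cos\Big(\omega_0F+\sum_a\omega_au_a\Big).$$

This probe $w$ is used in every sufficiently late round $t$. The projection of $\mathbb E[w\mid x]$ onto $\mathcal P_{2s}$ is feasible for the minimization and, by accuracy, has objective value at most $1/t$. The chosen polynomial $p$ therefore satisfies
$$\|\mathbb E[(w-p)\psi_s\psi_s^\top]\|_{\rm op}\le3/t .$$
By (2), its limit $P_t$ satisfies $|\mathbb E[(W-P_t)q^2]|\le3/t$ for every $q\in\mathbf P_s$ of norm one.

By Step 1, $P_t$ is $U$-measurable, so $\mathbb E[P_t(z^2-1)]=0$. Taking $q=z$ and $q=1$ gives $|\mathbb E[W(z^2-1)]|\le6/t$. Let $t\to\infty$, and repeat the argument for the sine probe. We obtain
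$$\mathbb E\Big[(z^2-1)\exp\Big(\mathrm i\,\omega_0F+\mathrm i\sum_a\omega_au_a\Big)\Big]=0 .$$
This extends to real $\omega$ by continuity. Uniqueness of Fourier transforms and martingale convergence then give
$$\mathbb E[z^2\mid F,U]=1. \tag{6}$$

**Step 5: no variable remains hidden.** By (5), equation (6) holds for each of the countably many $z\notin U$ on which $F$ depends. So, for almost every value of the variables in $U$,
$$\mathbb E\big[(z^2-1)\mathbf 1\{|F|\ge t\}\,\big|\,U\big]=0\quad\text{for all such }z\text{ and all }t\in\mathbb N .$$
For almost every such value, $F$ is an $L^2$ limit of polynomials of degree at most $k$ in the remaining variables. By Lemma 16, it must be constant in them. Hence $F$ is $U$-measurable, and $F\in\mathbf V_k$ by Step 2. ∎

*Proof (Theorem 8).* Take $T=T_0(k,\eta,\varepsilon/2)$, and split the regression data into $T+1$ equal batches. The number of probes and $\dim V$ are bounded in terms of $k$ and $T$. Each batch is independent of the probes applied to it. By Lemmas 2 and 17 and a union bound, the run is accurate with probability at least $1-\varepsilon/2$ when $C$ is large. On that event, $\operatorname{dist}(f,V)\le\varepsilon/2$.

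Let $f_V$ be the projection of $f$ onto $V$. By (F1), $\mathbb E[y^2e_i^2]\le C_k$, so
$$\mathbb E\|\hat f-f_V\|^2\le C_k(T+1)\dim V/m$$
conditionally on $V$. Markov's inequality completes the proof. ∎

## E Optimality

*Proof (Theorem 9).* If $s=0$, then $m=0$, and $h/\|h\|$ cannot be distinguished from $h/(2\|h\|)$. Assume $s\ge1$, and let $N=\binom{d+s}{s}\ge2$.

Draw $q$ uniformly from the unit sphere of $\mathcal P_s$, and set $f_q=a\,hq^2/\|h\|$. By (F1), a small $a=a(k)>0$ ensures $\|f_q\|\le1$. The classification data does not depend on $q$.

Given the regression covariates, choose a subspace $W\subset\mathcal P_s$ of dimension $\lceil N/2\rceil$ whose elements vanish at all of them. Write $q=q_W+q_\perp$, and let $q'=-q_W+q_\perp$. Then $q'$ has the same conditional law as $q$ and gives the same data. By (F2),
$$\|f_q-f_{q'}\|=4a\,\|h\,q_Wq_\perp\|/\|h\|\ge c_k\|q_W\|\,\|q_\perp\| .$$

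The variable $\|q_W\|^2$ has law $\mathrm{Beta}(\lceil N/2\rceil/2,\lfloor N/2\rfloor/2)$. So both norms exceed a positive absolute constant with probability at least $2/3$. On this event, any estimate is far from one of $f_q,f_{q'}$. By symmetry, it is far from $f_q$ with probability at least $1/3$. ∎

*Proof (Theorem 10).* Let $s=\lfloor k/2\rfloor$ and $\rho=A/\sqrt{\log(1/\delta)}$, where $A=A(k)$ is chosen below. Suppose there are $g_\nu$ of norm one for which the $\rho$-covering number of $\mathcal V(g_\nu,\delta)$ exceeds $\exp(\nu d_\nu^s)$.

Let $U=\{u_1,u_2,\dots\}$ be the variables on which $G=\lim g_\nu$ depends. Write $u_a=\lim u_{a,\nu}$ with $u_{a,\nu}\in\mathcal P_k$ of norm at most one, padding the sequence with zeros if $U$ is finite. Let $\mathcal S_{R,\nu}$ be the set of polynomials
$$P(u_{1,\nu},\dots,u_{R,\nu},q_1,\dots,q_R),$$
where $P$ has degree at most $k$ and coefficients in $[-R,R]$, and each $q_a$ lies in the unit ball of $\mathcal P_s$.

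By (F1), this parametrization is Lipschitz with a constant depending only on $k$ and $R$. So $\mathcal S_{R,\nu}$ is covered by $\exp(C(k,R,\rho)d_\nu^s)$ balls of radius $\rho/2$. Let $R_\nu\to\infty$ so slowly that $C(k,R_\nu,\rho)\le\nu$ for large $\nu$. Then some $f_\nu\in\mathcal V(g_\nu,\delta)$ is at distance more than $\rho/2$ from $\mathcal S_{R_\nu,\nu}$. Its limit $F$ satisfies $\mathbb P(FG<0)\le\delta$.

Let $Z$ be the set of variables outside $U$ of weight greater than $s$. Since $2(s+1)>k$, Lemma 13 gives
$$F=F_0+\sum_{z\in Z}zB_z,$$
where neither $F_0$ nor any $B_z$ depends on $Z$. We can approximate $F_0$ by polynomials in $U$ and variables of weight at most $s$. Each of these is a limit of elements of $\mathcal S_{R,\nu}$ for a fixed $R$. Therefore $b:=\|F-F_0\|$ satisfies $\rho/2\le b\le1$.

Given the variables outside $Z$, the value $G\neq0$ is fixed and $F\sim\mathcal N(F_0,v^2)$, where $v^2=\sum_zB_z^2$. We have $\mathbb Ev^2=b^2$ and $3\,\mathbb Ev^4=\mathbb E(F-F_0)^4\le9^kb^4$. By the Paley–Zygmund and Markov inequalities, $v\ge b/2$ and $|F_0|\le C_k$ hold together with probability at least $c_k$. Writing $\Phi$ for the Gaussian distribution function,
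$$\delta\ge c_k\,\Phi(-2C_k/b)\ge\exp(-C'_k/b^2).$$
So $b^2\le C_k'/\log(1/\delta)$. This contradicts $b\ge\rho/2$ if $A^2>4C'_k$. ∎

*Proof (Corollary 11).* For the upper bound, apply Theorem 10 with $g=1$ and small $\delta$.

For the lower bound, let $s=\lfloor k/2\rfloor$. The ball of radius $1/2$ around $1$ in $\mathcal P_s$ contains a $1/4$-separated set of size $2^{\dim\mathcal P_s}$. For distinct $q,q'$ in this set, (F2) gives $\|q^2-q'^2\|\ge c_k\|q-q'\|\,\|q+q'\|\ge c_k/4$. Scale these squares by a common constant into the unit ball. ∎

*Proof (Theorem 12).* **Upper bound.** For $\alpha\le C_k$, output zero. Otherwise, let $g\in\mathcal P_k$ classify the training set correctly. By (F5), $f\in\mathcal V(g,\alpha^{-1/2})$ with probability $0.99$. By Theorem 10, this set contains a $\rho$-net of size $\exp(C(k,\alpha)d^{\lfloor k/2\rfloor})$, where $\rho^2=C_k/\log\alpha$.

For $h$ in the net, $(y-h(x))^2$ has mean $\|f-h\|^2+\sigma^2$ and variance at most $C_k$. When $m\ge Cd^{\lfloor k/2\rfloor}$, the median-of-means estimates of all these means are accurate to $\rho^2$ with probability $0.99$. The element with the smallest estimate then has risk at most $3\rho^2$.

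**Lower bounds.** Let $\varphi(x)$ be the vector of the $D=\binom dk$ multilinear monomials of degree $k$. Draw $\theta\sim\mathcal N(0,I_D/D)$ and, for $0<\rho\le1/2$, set
$$f=\tfrac12\big(1+\rho\,\theta^\top\varphi\big).$$
This is a signal with probability tending to one as $d\to\infty$. An estimate within $c_0\rho/2$ of $f$ gives an estimate $\hat\theta$ within $c_0$ of $\theta$.

Suppose $m\le D/2$. Condition on all covariates and on the noiseless regression values. Then $\theta$ remains Gaussian, with variance $1/D$ in at least $D/2$ orthogonal directions. Every ball of radius $c_0$ has conditional probability at most $(2ec_0^2)^{D/4}\le e^{-D}$, for a small absolute constant $c_0$. By Fano's inequality,
$$\mathbb P(|\hat\theta-\theta|\le c_0)\le\frac{H+\log2}{D}, \tag{7}$$
where $H$ is the entropy of the $n$ binary labels. Taking $\rho=1/2$ and using $H\le n\log 2$ proves the first claim.

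For the second claim, Maclaurin's inequality gives $|\varphi(x)|^2/D\le(|x|^2/d)^k$. This is at most $2$ with probability tending to one. So, for $d\ge C(k,\rho)$, each label is negative with probability $p\le2e^{-1/(4\rho^2)}$. Hence $H\le2n\sqrt p$.

Since $n\le2\alpha k^kD$, choosing $\rho^2=1/(C_k\log\alpha)$ gives $H\le D/10$. For large $d$, the right side of (7) is then at most $1/5$. Thus $\varepsilon^\star\ge c_0\rho/2$. ∎

## F Background lemmas

Facts (F1) and (F2) hold for nonzero polynomials of degree at most $k$ in any number of independent Gaussians, and for their $L^2$ limits.

**(F1) Hypercontractivity** (Janson, 1997, Chapters 5–6). For $r\ge2$, $\|p\|_{L^r}\le(r-1)^{k/2}\|p\|$. Consequently:

- $\mathbb E|p|\ge3^{-k}\|p\|$ and $\mathbb P(|p|\ge\|p\|/2)\ge c_k$;
- $\mathbb P(|p|\ge t\|p\|)\le\exp(-c_kt^{2/k})$ for $t\ge C_k$.

**(F2) Anticoncentration** (Carbery and Wright, 2001). We have $\mathbb P(|p|\le t\|p\|)\le C_kt^{1/k}$. Together with (F1), this gives $c_k\|p\|\|q\|\le\|pq\|\le C_k\|p\|\|q\|$.

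**(F3) Gaussian limits** (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Consider finitely many sequences $u_\nu$, each in a fixed $\mathcal H_\ell$ with $\ell\geq1$, whose covariance matrix converges. If each satisfies $\|S_{u_\nu,i}S_{u_\nu,i}^*\|_{\rm HS}\to0$ for all $0<i<\ell$, then they converge jointly in law to a Gaussian vector. By (1), it suffices that $\|S_{u_\nu,i}\|_{\rm op}\to0$.

**(F4) Sample covariance** (Tikhomirov, 2018, Corollary 2). Let $X\in\mathbb R^N$ be centered and isotropic, with $\mathbb E\langle X,a\rangle^8\le B$ for all unit vectors $a$. For $m\ge2N$ independent copies, with probability at least $1-1/N$,
$$\Big\|\frac1m\sum_iX_iX_i^\top-I\Big\|_{\rm op}\le C_B\Big(\frac{\max_i|X_i|^2}{m}+\sqrt{\frac Nm}\Big).$$

**(F5) VC bound** (Blumer et al., 1989). Let a binary class have VC dimension at most $D$. Given at least $\alpha D$ examples labeled by one of its members, where $\alpha\ge2$, every consistent hypothesis has error $O(\log\alpha/\alpha)$ with probability $0.99$. Signs of elements of $\mathcal P_k$ have VC dimension at most $\dim\mathcal P_k$. For ordered labels, we apply the bound to each threshold with confidence $1-0.01/L$.

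**Lemma 17.** *For every $s$ and $\delta>0$ there is $C$ with the following property. Let $|w|\le1$ be jointly distributed with $x$. For $m\ge Cd^s$ independent copies, the average of $w\,\psi_s\psi_s^\top$ is within $\delta$ of its mean in operator norm, with probability at least $1-\delta$.*

*Proof.* Multiply $\sqrt{2+w}\,\psi_s(x)$ by an independent random sign, and append $\lceil4/\delta\rceil$ independent standard Gaussian coordinates. The resulting vector $X$ is centered, with covariance between $I$ and $3I$. By (F1), its marginals have bounded eighth moments.

Bounding each squared univariate Hermite polynomial of degree $a$ by $C_a(1+x_i^2)^a$ gives $|\psi_s(x)|^2\le C_s(d+|x|^2)^s$. So, with probability at least $1-\delta/4$,
$$\max_i|X_i|^2\le C_{s,\delta}\big((d+\log m)^s+\log m\big).$$
Apply (F4) after whitening $X$. Apply it again with $w$ replaced by $0$, and subtract. ∎

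*Proof (Lemma 2).* Identify polynomials with their coefficient vectors. Let $\Psi$ have rows $\psi_k(x_a)^\top$, let $Z$ be the matrix of tail features, and set $B=\lambda(ZZ^\top)^{-1}$. Put $r=\operatorname{sign}f-\chi_f$, and let $\mathbf r$ be the vector of its values on the training set. The closed form of the MNI and the Woodbury identity give
$$\hat\chi-\chi_f=(\lambda I+\Psi^\top B\Psi)^{-1}(\Psi^\top B\mathbf r-\lambda\chi_f).$$

For large $C$, Lemma 17 (with $s=1$ in dimension $n$, and with $s=k$) gives $\frac12I\preceq B\preceq2I$ and $\Psi^\top\Psi\succeq\frac n2I$ with probability at least $1-\delta/2$. On this event,
$$\|\hat\chi-\chi_f\|\le\frac4n\big(|\Psi^\top B\mathbf r|+\lambda\big).$$

Fix $B\preceq2I$, which is independent of the $x_a$. Each coordinate of $\Psi^\top B\mathbf r$ has the form $\sum_{a,b}B_{ab}\,e(x_a)r(x_b)$ for a Hermite basis element $e$. We have $\mathbb Er=\mathbb E[er]=0$ and $\|r\|\le1$.

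If $e=1$, the second moment of this sum is at most $|B\mathbf 1|^2\le4n$. Otherwise $\mathbb Ee=0$. The diagonal terms then have total variance at most $C_kn$ by (F1), and the off-diagonal terms have total variance at most $\|B\|_{\rm HS}^2\le4n$. Thus $\mathbb E|\Psi^\top B\mathbf r|^2\le C_knd^k$, and Markov's inequality completes the proof. ∎
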